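\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The exact sample complexity of finite-width Bayesian deep convolutional networks at zero temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact integral representations are known for the posterior of finite-width convolutional networks, but they leave open how many examples such a network needs. We answer this question at zero temperature, for a teacher that the network can represent. At finite width, depth and input size, the posterior passes to perfect generalization at a sharp number of examples $P^*$, which can be far smaller than the number of weights. We prove: (i) that $P^*$ is twice the learning coefficient of singular learning theory, for linear architectures and for deep convolutional networks with analytic activation on large images; (ii) a formula for $P^*$ for deep linear convolutional networks with non-overlapping masks, valid for all widths, depths and teachers; (iii) a formula for $P^*$ for non-linear convolutional networks with one hidden layer. For instance, a dyadic linear network with $C$ channels learns a Walsh filter of length $N$ at $P^*=C\log_2(2N/C)$, whereas fully-connected, locally connected and infinitely wide linear networks all need $N$ examples.
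\end{abstract}

\section{Introduction}

A Bayesian convolutional network with infinitely many channels and no pooling is a Gaussian process whose kernel does not depend on whether the weights are shared \citep{novak}. Any benefit of weight sharing is therefore a finite-width effect. \citet{aiudi} asked why finite convolutional networks often outperform their infinite-width limit while fully-connected ones do not. They proposed local kernel renormalization as the mechanism.

\citet{source} made this mechanism rigorous for linear networks. They showed that prior and posterior are mixtures of Gaussians driven by Wishart matrices, and that multiple outputs and convolutions enter in the same way. Their formulas are exact at every size. However, they express the posterior as an integral over matrices, and they do not determine what the network learns or from how many examples.

Here we answer these questions in the zero-temperature limit, where the network interpolates the training set. This is the regime studied for fully-connected networks by \citet{li} and \citet{hanin}. With one output, the mean predictor of a fully-connected linear network is then the minimum-norm interpolator at every width and depth. We show that a convolutional network behaves differently: past a critical sample size it recovers the teacher exactly, although a continuum of other networks fits the data.

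\subsection{Informal statement of the results}

\emph{Take-home message 1: Perfect generalization sets in at a sharp sample size, equal to twice the learning coefficient.}

Suppose that the prior probability of being within distance $r$ of the teacher scales as $r^{P^*}$. With more than $P^*$ examples, the test error vanishes with the temperature. With fewer, it does not, unless the teacher is the only interpolator (\textbf{Proposition~\ref{threshold}}). No thermodynamic limit is taken, and the threshold does not depend on the input density. The result covers linear architectures, and deep non-linear convolutional networks on large images.

\medskip
\emph{Take-home message 2: In deep linear convolutional networks, the threshold is an explicit minimum over the ranks of the hidden layers.}

For non-overlapping masks we compute $P^*$ for all widths, depths and teachers (\textbf{Proposition~\ref{formula}}). The minimizing ranks describe the features that the posterior learns. In a basic example the threshold is linear in the number of channels and logarithmic in the input size, and a polynomially small temperature suffices (\textbf{Corollary~\ref{dyadic}}).

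\medskip
\emph{Take-home message 3: In non-linear convolutional networks, a superfluous channel costs at most the size of its filter.}

Consider a one-hidden-layer $\tanh$ network with $C$ channels and $n$ patches of size $M$, with $n$ large compared with $CM$. It learns a teacher with $s$ channels at $P^*=sn+CM$, although it has $Cn+CM$ weights. At any fixed depth, $P^*=sn+O(1)$ as the image grows (\textbf{Proposition~\ref{nonlinear}}).

\subsection{Related work}

Finite-width theories of non-linear convolutional networks have been developed with the methods of statistical physics \citep{naveh,aiudi,ewa}. In fully-connected networks, \citet{twofluid} find by such methods that a few units can condense and deplete the remaining ones. On the rigorous side, \citet{ldp} prove a large deviation principle for convolutional networks at fixed sample size and temperature. In that regime prior and posterior have the same rate function.

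Transitions to perfect generalization are classical in the thermodynamic limit of perceptrons \citep{gyorgyi}. The result closest to ours is that of \citet{yoshida}. They show that an interpolator drawn from the volume measure of the interpolation set has zero error once $P$ exceeds the codimension of the set of weights representing the teacher. The Bayesian posterior is a different measure, since it weights interpolators by an inverse Jacobian. For the posterior we obtain both directions, and the threshold can be strictly below the codimension (Remark~\ref{codim}). Generalization bounds for random interpolators are given by \citet{buzaglo} and, for matrix factorization, by \citet{alexander}. In compressed sensing, \citet{wu} relate recovery thresholds to the information dimension of a prior from which the signal is drawn. Our teacher is fixed, and in the interesting cases it is atypical for the prior.

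The proofs use three earlier ideas. The first is the comparison of prior mass with expected likelihood \citep{schwartz}. The second is the counting of generic zeros of analytic families \citep{sontag}. The third is the description of Gaussian matrices by the exponents of their singular values \citep{zheng,yang}.

\subsection{Learning coefficients}

The learning coefficient $\lambda$, or real log canonical threshold, governs the Bayesian free energy as $P\to\infty$ at fixed noise \citep{watanabe}. It is known for fully-connected linear networks \citep{aw,aoyagi}, where it equals half a codimension \citep{lr}; see also \citet{tian}. Proposition~\ref{formula} contains these known values as the case of masks of size one. Proposition~\ref{threshold} gives $\lambda$ a meaning at finite $P$.

\begin{table}[h]
\centering
\begin{tabular}{c|l}
$P$, $N$, $L$ & number of examples, input dimension, number of hidden layers\\
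$C_\ell$, $M_\ell$ & number of channels and mask size of layer $\ell$\\
$\beta$, $\eps$ & inverse temperature, and $\eps=\beta^{-1/2}$\\
$\pi$, $\Pi_\beta$ & prior and posterior over the weights $\theta$\\
$g_\theta$, $\CE(\theta)$ & error function $f_\theta-f_*$, and its root mean square\\
$\sigma_j(A)$ & $j$-th largest singular value of $A$ (zero beyond the rank)
\end{tabular}
\caption{Table of notations}
\end{table}

\section{Problem setting}

\subsection{Convolutional deep linear networks}\label{sec:linear}

Layer $\ell=1,\dots,L$ has $C_\ell$ channels, and its mask size and stride both equal $M_\ell$. The readout is layer $L+1$. It has $C_{L+1}=1$ and reads the $M_{L+1}$ remaining positions. A unit of layer $\ell$ sees $N_\ell=C_0M_1\cdots M_\ell$ consecutive input coordinates, and $N=N_{L+1}$. With weights $W_\ell\in\RE^{C_\ell\times M_\ell C_{\ell-1}}$, the features of layer $\ell$ are the rows of
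\begin{equation}\label{rec}
F_\ell=W_\ell\,(I_{M_\ell}\otimes F_{\ell-1})\in\RE^{C_\ell\times N_\ell},\qquad F_0=I_{C_0}.
\end{equation}
The output is $f_\theta(\bx)=\bb(\theta)^\top\bx$, with $\bb(\theta)^\top=F_{L+1}$.

Given a teacher $\bb_*\neq0$, cut it into consecutive blocks of length $N_\ell$. Let $U_\ell\subset\RE^{N_\ell}$ be the span of the blocks, and set
\[
s_\ell=\dim U_\ell .
\]
These are the tensor-train ranks of $\bb_*$ \citep{oseledets}. The network can represent $\bb_*$ exactly when $s_\ell\le C_\ell$ for all $\ell$. Sampled polynomials of degree less than $s$, and sums of $s$ exponentials, have $s_\ell\le s$.

\subsection{Non-linear convolutional networks}\label{sec:nonlinear}

We allow any depth, masks, strides and spatial dimension, with periodic boundary conditions or no padding, and with no biases. The activation $\phi$ is real analytic on $\RE$ and $\phi(0)=0$, as for $\tanh$, erf and GELU. The output has the form
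\begin{equation}\label{cnn}
f_\theta(\bx)=\sum_{i=1}^n\sum_{a=1}^C v_{ai}\,\psi_a(w;\bx_{[i]}),\qquad\theta=(w,v).
\end{equation}
Here $w\in\RE^p$ collects the convolutional weights, $C=C_L$, and $\bx_{[i]}$ is the receptive field of position $i$. Each $\psi_a$ is jointly analytic, and $\psi_a(w;0)=0$. Let $\omega$ be the largest number of receptive fields containing a given pixel. We say that the image is \emph{large} if
\begin{equation}\label{large}
\text{there are more than $2p+\omega C+1$ pairwise disjoint receptive fields.}
\end{equation}

\subsection{Bayesian setting}

The prior $\pi$ is a non-degenerate centred Gaussian law with independent weights, restricted to a set $\Theta$ and normalized. The set $\Theta$ is either the whole space or an open ball centred at the origin. In the second case we call the prior \emph{truncated}. For the network \eqref{rec} we take the whole space, with variance $1/(M_\ell C_{\ell-1})$ in layer $\ell$.

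The teacher is $f_*=f_{\theta_*}\not\equiv0$, with $\theta_*\in\Theta$. The inputs $X=(\bx^1,\dots,\bx^P)$ are independent, with a common law $\nu$ that has a density on $\RE^N$. The labels are
\[
y^\mu=f_*(\bx^\mu)+\eps\xi^\mu,\qquad\eps=\beta^{-1/2},
\]
for a fixed vector $\xi\in\RE^P$, which may be zero. Write $g_\theta=f_\theta-f_*$ and $g_\theta(X)=(g_\theta(\bx^\mu))_{\mu\le P}$. With the Gaussian likelihood, the posterior is
\[
\Pi_\beta(A)=\frac{Z_\beta(A)}{Z_\beta(\Theta)},\qquad
Z_\beta(A)=\int_A e^{-\frac12|g_\theta(X)/\eps-\xi|^2}\,\pi(d\theta).
\]
The test error is $\CE(\theta)=\|g_\theta\|_{L^2(\nu)}$, and we define
\begin{equation}\label{pstar}
P^*=\lim_{r\to0}\frac{\log\pi(\CE\le r)}{\log r}.
\end{equation}
We consider two frameworks.
\begin{itemize}
\item[(L)] The network is linear: $f_\theta(\bx)=\bb(\theta)^\top\bx$ with $\bb$ polynomial. The law $\nu$ has finite second moments, and the limit \eqref{pstar} exists.
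\item[(N)] The network is \eqref{cnn} and satisfies \eqref{large}. The prior is truncated and $\nu$ has bounded support.
\end{itemize}
For truncated priors the limit \eqref{pstar} always exists and equals $2\lambda$ \citep[Chapter~7]{watanabe}. So (L) includes every linear architecture with a truncated prior, among them the unit-stride network of \citet{source}. For the network \eqref{rec} we prove that the limit exists without truncation.

\section{Results}

\subsection{The transition to perfect generalization}

Let $\CO$ be the event that the network is overparametrized for the data, meaning that some $\theta\in\Theta$ has $g_\theta(X)=0$ and $\CE(\theta)>0$. Outside $\CO$, the teacher is the only interpolating function.

\begin{proposition}\label{threshold}
{\bf (exact threshold)} Assume {\rm(L)} or {\rm(N)}, and let $\E$ be the expectation over the inputs.
\begin{enumerate}[label={\rm(\alph*)}]
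\item If $P>P^*$, then for every $\eta\in(0,1)$
\[
\lim_{\beta\to\infty}\E\,\Pi_\beta\big(\CE>\eps^{1-\eta}\big)=0 .
\]
\item If $P<P^*$, then
\[
\lim_{r\to0}\ \limsup_{\beta\to\infty}\ \E\big[\one_{\CO}\,\Pi_\beta(\CE\le r)\big]=0 .
\]
\end{enumerate}
\end{proposition}

Above the threshold, a posterior sample is accurate almost to the noise level. Below it, the zero-temperature posterior gives no weight to the teacher.

\begin{remark}\label{counter}
The statement is false for general analytic models. Take $f_\theta(\bx)=f_*(\bx)+(\theta^\top\bx)^k$. Then $P^*=N/k$, but for $P<N$ the likelihood does not constrain the component of $\theta$ orthogonal to the inputs. The reason is that the error function has multiple zeros. The main step under (N) is to show that locality and weight sharing make such zeros harmless.
\end{remark}

\subsection{Explicit threshold for deep linear networks}

Call a sequence of integers $(r_0,\dots,r_L)$ \emph{admissible} if
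\[
r_0=C_0,\qquad s_\ell\le r_\ell\le\min(C_\ell,M_\ell r_{\ell-1})\quad(1\le\ell\le L).
\]

\begin{proposition}\label{formula}
{\bf (threshold and learned features of deep linear convolutional networks)} For the network \eqref{rec} and any teacher $\bb_*\neq0$ that it can represent, the limit \eqref{pstar} exists, and
\begin{equation}\label{main}
P^*=\min_{(r_\ell)\ \mathrm{admissible}}\Big\{\sum_{\ell=1}^L(C_\ell+s_\ell-r_\ell)(M_\ell r_{\ell-1}-r_\ell)+M_{L+1}r_L\Big\}.
\end{equation}
If $P<P^*$, the event $\CO$ has probability one.

Suppose instead that $P>P^*$ and that the minimizer $(r^*_\ell)$ is unique, and fix $\eta\in(0,1/2)$. Then the expected posterior probability of the event
\[
\sigma_{r^*_\ell}(F_\ell)>\eps^{\eta}\quad\text{and}\quad\sigma_{r^*_\ell+1}(F_\ell)\le\eps^{1-\eta}\qquad\text{for all }\ell=1,\dots,L
\]
tends to one as $\beta\to\infty$.
\end{proposition}

The next example includes all Walsh functions and real exponentials as teachers.

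\begin{corollary}\label{dyadic}
{\bf (dyadic networks)} Let $C_0=1$ and $M_1=\dots=M_{L+1}=2$. Let all hidden layers have $C$ channels, where $C$ is a power of two and $2\le C\le N/2$. If $s_\ell=1$ for all $\ell$, then
\[
P^*=C\log_2(2N/C).
\]
Suppose also that $\nu$ is standard Gaussian, $|\bb_*|=1$, $|\xi|^2\le P$, $\beta\ge1$ and $P>P^*$. Then, for an absolute constant $c$, with probability at least $1-2e^{-P}$,
\[
\Pi_\beta\big(\CE>N^c\eps^{1-P^*/P}\big)\le e^{-P}.
\]
\end{corollary}

When $\sqrt N\le C\ll N$, this network can represent every linear function, and yet $P^*\ll N$. In the proportional limit, where $P$, $C$ and $N$ diverge at fixed ratios, the critical load is $P/C=\log_2(2N/C)$. At any larger load, a temperature that is a fixed negative power of $N$ gives vanishing error.

\begin{remark}\label{compare}
Both finite width and weight sharing are needed for this gain.
\begin{itemize}
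\item If $C_\ell\ge2N$ in all hidden layers, any choice $r_\ell<M_\ell r_{\ell-1}$ costs at least $N$ in \eqref{main}. Hence $P^*=N$.
\item A fully-connected network has $M_\ell=s_\ell=1$ for all $\ell$. The cost is then at least $\sum_\ell(r_{\ell-1}-r_\ell)+r_L=N$, with equality for $r_\ell=\min(C_\ell,r_{\ell-1})$. Hence $P^*=N$ at every width and depth.
\item In a locally connected linear network without weight sharing, the coordinates of $\bb$ are independent centred Gaussians given the layers above the first. The density of such a variable near a non-zero point is bounded uniformly in its variance. So $\pi(\CE\le r)\le cr^N$ if no coordinate of $\bb_*$ vanishes. This bound is all that the proof of Proposition~\ref{threshold}(b) needs for $P<N$.
\end{itemize}
\end{remark}

\begin{remark}
If $M_1=\dots=M_L=1$ and $M_{L+1}=D$, then $\bb$ is the end-to-end matrix of a fully-connected network with $D$ outputs, and each label is one linear measurement of it. Thus \eqref{main} also gives the exact threshold of Bayesian deep matrix sensing. For a $d\times d$ teacher of rank $s$ and widths $d$, with $L+1$ dividing $d-s$, it is
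\[
P^*=s(2d-s)+\frac{(d-s)^2}{2}\Big(1+\frac1{L+1}\Big).
\]
\end{remark}

\subsection{Explicit threshold for non-linear networks}

We say that the teacher has $s$ channels if three conditions hold. Only the first $s$ filters of its last hidden layer are non-zero. The corresponding features $\psi^*_1,\dots,\psi^*_s$ are linearly independent. Their $s\times n$ readout matrix $V^*$ has rank $s$.

\begin{proposition}\label{nonlinear}
{\bf (threshold of non-linear convolutional networks)} Assume {\rm(N)}. Let the $n$ receptive fields be disjoint, and let the teacher have $s<C$ channels.
\begin{enumerate}[label={\rm(\alph*)}]
\item At any depth, $sn\le P^*\le sn+p$.
\item For one hidden layer with filters in $\RE^M$ and $\phi=\tanh^\kappa$, where $\kappa\ge1$ is an integer,
\[
P^*=s(n+M)+\frac{(C-s)M}{\kappa}.
\]
In this case $\CO$ holds whenever $P<P^*$.
\end{enumerate}
\end{proposition}

In (b), condition \eqref{large} reads $n>C(2M+1)+1$. It therefore allows $P$, $C$ and $n$ to be proportional.

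\begin{remark}\label{codim}
In (b), the weights representing the teacher form a set of codimension $sn+CM$ for every $\kappa$. For $\kappa>1$ the threshold is smaller than this, and it need not be an integer. So the sample complexity of the posterior cannot be found by counting dimensions.
\end{remark}

\section{Discussion and conclusions}

\subsection{Connection with kernel shape renormalization}

Given the previous layers, $F_\ell^\top F_\ell$ is a Wishart matrix with $C_\ell$ degrees of freedom and scale proportional to $I_{M_\ell}\otimes F_{\ell-1}^\top F_{\ell-1}$. The output is therefore a Wishart mixture of Gaussians of the kind studied by \citet{source}. Each term of \eqref{main} has a meaning in that language. Writing $d_\ell=M_\ell r_{\ell-1}-r_\ell$, the amount $(C_\ell-r_\ell)d_\ell$ is the cost for the Wishart matrix to drop to rank $r_\ell$. The amount $s_\ell d_\ell$ is the cost for its range to contain $U_\ell$. The last term comes from the determinant in the Gaussian evidence.

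When the gain in that determinant pays for the loss of rank, the mixing measure concentrates on matrices of lower rank, and the kernel keeps only the directions allowed by \eqref{main}. A scalar renormalization cannot do this, which explains the contrast in Remark~\ref{compare}. Large deviation principles at fixed $P$ and $\beta$ do not see the effect, because losing rank costs an amount proportional to the number of channels.

\subsection{Scope of the results}

We do not treat the borderline case $P=P^*$, nor the time needed to sample the posterior. Except in Corollary~\ref{dyadic}, the temperature tends to zero at fixed network size. The non-linear results require a large image, a truncated prior and an analytic activation, so they exclude ReLU. For overlapping masks, Proposition~\ref{threshold} identifies the threshold as $2\lambda$, but we have no closed formula for it.

\appendix
\section{Proofs}

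Positive constants $c$ may change from line to line. Except in Section~\ref{app:dyadic}, they may depend on the architecture, the teacher, $\pi$, $\nu$, $\xi$ and $P$. They never depend on $\eps$ or $r$.

\subsection{Preliminary facts}

\begin{enumerate}[label=(P\arabic*)]
\item\label{Pfiedler} \emph{Fiedler's inequality} \citep{fiedler}. If $A$ and $B$ are positive semidefinite, with eigenvalues $a_j$ and $b_j$ both in decreasing order, then $\det(A+B)\ge\prod_j(a_j+b_j)$.

\item\label{Ppivot} \emph{Pivoting.} The rows $f_1,f_2,\dots$ of a matrix $A$ can be ordered so that
\[
\dist\big(f_i,\mathrm{span}(f_1,\dots,f_{j-1})\big)\le c\,\sigma_j(A)\qquad\text{for all }i\ge j,
\]
with $c$ depending only on the size of $A$. To see this, choose as $f_j$ the row farthest from the span of the previous ones, at distance $d_j$. The $d_j$ decrease. If $d_j>0$, the first $j$ rows, written in their Gram--Schmidt basis, form a matrix $T\diag(d_1,\dots,d_j)$. Here $T$ is unit lower triangular with entries bounded by one. Hence $\sigma_j(A)\ge d_j/\|T^{-1}\|\ge d_j/c$.

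\item\label{Psub} \emph{Sublevel sets.} Let $H$ map a bounded convex set to $\RE^P$, with first and second derivatives bounded by $A$. Then
\[
\mathrm{vol}\{|H|\le\eta,\ DH\,DH^\top\succeq\delta I\}\le c\,\eta^P,
\]
with $c$ depending only on $A$, $\delta$, $P$ and the domain. Indeed, cut the domain into small convex cells. On a cell that meets the set, $H$ multiplies distances by at least $\sqrt\delta/2$ along a fixed $P$-dimensional subspace. Fubini's theorem gives the bound.

\item\label{Psard} \emph{Parametric form of Sard's theorem.} Let $H(u,Z)$ be smooth on an open set, with surjective differential at each of its zeros. Then, for almost every $Z$, the differential $D_uH$ is surjective at each zero of $H(\cdot,Z)$.

\item\label{Pres} \emph{Resolution of singularities} (\citealp{hironaka}; see \citealp[Chapter~2]{watanabe}). Let $K\ge0$ be real analytic on $\RE^d$, with $K\not\equiv0$. Any compact set is covered by finitely many images $\gamma(Q)$ of closed cubes $Q$, where $\gamma$ is analytic near $Q$ and $K(\gamma(u))=u^{2k}b(u)$. Here $k$ is a multi-index and $b>0$ is analytic.
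\end{enumerate}

\begin{lemma}\label{zeros}
Let $h(u,z)$ be real analytic for $u$ in an open set and $z\in\RE^m$. Suppose that, for any $q+1$ points $z_\mu$ and multi-indices $\alpha_\mu$, the map $u\mapsto(\partial_z^{\alpha_\mu}h(u,z_\mu))_\mu$ has rank at most $q$ everywhere. Then, for almost every $(z_1,\dots,z_{q+1})$, no function $h(u,\cdot)\not\equiv0$ vanishes at all these points.
\end{lemma}

\begin{proof}
At a zero $z_\mu$ of $h(u,\cdot)\not\equiv0$, some derivative $\partial_z^{\alpha_\mu}h$ vanishes and has non-zero gradient in $z$. Fix the multi-indices, for which there are countably many choices. On the open set where these gradients are non-zero, $H(u,Z)=(\partial_z^{\alpha_\mu}h(u,z_\mu))_\mu$ has surjective differential. Since $D_uH$ is never surjective, \ref{Psard} shows that $H(\cdot,Z)$ has no zero there for almost every $Z$.
\end{proof}

\subsection{Proof of Proposition~\ref{threshold}}

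\begin{lemma}\label{shell}
Under {\rm(L)} or {\rm(N)} the following statements hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item Almost surely, $|g_\theta(X)|\le c(X)\CE(\theta)$ for all $\theta\in\Theta$.
\item Almost surely, $D_\theta\,g_\theta(X)$ is surjective at every $\theta\in\Theta$ with $g_\theta(X)=0$ and $\CE(\theta)>0$.
\item There are events $G_j$, with probabilities tending to one, such that for all $r,\eta>0$
\[
\E\big[\one_{G_j}\,\pi\big(r<\CE\le2r,\ |g_\theta(X)|\le\eta\big)\big]\le c_j\,(\eta/r)^P\,\pi(\CE\le3r).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof under {\rm(L)}]
The second-moment matrix of $\nu$ is positive definite, so $\CE$ is comparable to $|\bb-\bb_*|$. This gives (i). If $\bb\ne\bb_*$, the differential of $g_\theta(X)$ in $X$ is surjective, and \ref{Psard} gives (ii). Let $G_j$ be the event that, at every input, both $|\bx^\mu|$ and the density of $\nu$ are at most $j$. If $\CE(\theta)>r$, the condition $|g_\theta(\bx^\mu)|\le\eta$ confines $\bx^\mu$ to a slab of width $c\eta/r$. Independence and Fubini's theorem give (iii).
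\end{proof}

\begin{proof}[Proof under {\rm(N)}]
Let $\Omega$ be a closed cube, centred at the origin, whose interior contains the support of $\nu$. Let $\Theta'$ be the closed unit neighbourhood of $\Theta$.

\textbf{Step 1: normalized errors form a compact family.} Apply \ref{Pres} to the analytic function $\CE^2$ and the set $\Theta'$. In each chart, $\|g_{\gamma(u)}\|_{L^2(\nu)}\le c|u^k|$. So for $i<k_j$, the derivative $\partial_{u_j}^ig_{\gamma(u)}$ vanishes in $L^2(\nu)$ on $\{u_j=0\}$. It then vanishes for all $\bx$, because it is analytic and $\nu$ has a density. Consequently
\[
g_{\gamma(u)}(\bx)=u^kh_u(\bx),
\]
where $h$ is jointly analytic, $\|h_u\|^2_{L^2(\nu)}=b(u)>0$ and $h_u(0)=0$.

Let $\CH$ be the closure, in $\Theta'\times C^2(\Omega)$, of the set of pairs $(\theta,g_\theta/\CE(\theta))$ with $\CE(\theta)>0$. It is contained in the union of the finitely many compact sets $\{(\gamma(u),\pm h_u/\sqrt{b(u)}):u\in Q\}$. Hence $\CH$ is compact, which proves (i). Note that $g_\theta=\CE(\theta)h$ for all $(\theta,h)\in\CH$.

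\textbf{Step 2: an error function has few critical points among the inputs.} Put $q=p+\omega C+1$. Fix a chart and an input coordinate $x_j$. Where $u^k\ne0$, the function $\partial_{x_j}h_u=u^{-k}\partial_{x_j}g_{\gamma(u)}$ depends on $u$ only through $u^k$, the $p$ convolutional weights and at most $\omega C$ readout weights. So the rank hypothesis of Lemma~\ref{zeros} holds there, and by continuity it holds everywhere.

Each $h_u$ is non-zero and vanishes at the origin, so $\partial_{x_j}h_u\not\equiv0$ for some $j$. By Lemma~\ref{zeros}, almost surely, for every $(\theta,h)\in\CH$ at most $q$ inputs satisfy $\nabla h(\bx^\mu)=0$.

\textbf{Step 3: the readout controls any $q$ inputs.} Let
\[
K_w^{\mu\mu'}=\sum_{i,a}\psi_a(w;\bx^\mu_{[i]})\,\psi_a(w;\bx^{\mu'}_{[i]}).
\]
We claim that, almost surely, $K_w\zeta\ne0$ whenever some channel $\psi_a(w;\cdot)$ is non-zero and $\zeta\ne0$ has at most $q$ non-zero entries.

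Fix $a$ and a set $S$ of at most $q$ indices. The functions
\[
(z_\mu)_{\mu\in S}\mapsto\sum_{\mu\in S}\zeta_\mu\psi_a(w;z_\mu)
\]
form an analytic family with at most $p+q$ parameters. Since $\psi_a(w;0)=0$, such a function is non-zero when $\zeta\neq0$ and $\psi_a(w;\cdot)\not\equiv0$. If $K_w\zeta=0$ and $\zeta$ is supported in $S$, it vanishes at $(\bx^\mu_{[i]})_{\mu\in S}$ for every position $i$. By \eqref{large}, there are $p+q+1$ positions for which these points have a joint density. Lemma~\ref{zeros} proves the claim.

\textbf{Step 4: uniform transversality.} For $(\theta,h)\in\CH$ set
\[
J=\diag\big(|\nabla h(\bx^\mu)|^2\big)+K_w,\qquad
\Delta(X)=\min_{\CH}\big\{|h(X)|+\lambda_{\min}(J)\big\}.
\]
The function $\Delta$ is continuous, and we claim that it is almost surely positive. If $h(X)=0$, then $f_\theta(\bx^1)=f_*(\bx^1)$, which is almost surely non-zero. So some channel is non-zero. A null vector of $J$ is supported on the critical inputs of $h$, and it is also a null vector of $K_w$. Steps 2 and 3 exclude this.

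It follows that $(\theta,X)\mapsto g_\theta(X)$ has surjective differential at its zeros in the open set $\{\CE>0,\ \Delta>0\}$. Now \ref{Psard} gives (ii).

\textbf{Step 5: proof of (iii).} Let $G_j$ be the event that $\Delta(X)>1/j$ and that the density of $\nu$ is at most $j$ at every input. We may assume $r\le\sup_\Theta\CE$ and $\eta/r\le1/(4j)$, since otherwise the bound is trivial. Choose a constant $\delta>0$ such that $\delta r\le1$ and such that $\CE$ varies by at most $r/2$ over distances $\delta r$ in $\Theta'$.

Take a maximal $\delta r$-separated subset of $\{\theta\in\Theta:r<\CE\le2r\}$. The balls of radius $\delta r/2$ around its points are disjoint. They lie in $\{\CE\le3r\}$, and each has a fixed fraction of its volume in $\Theta$. So the concentric balls of radius $\delta r$, which cover the shell, have total volume at most $c\,\pi(\CE\le3r)$.

On such a ball, with centre $\theta_0$, put
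\[
H(t,X)=r^{-1}g_{\theta_0+rt}(X),\qquad|t|\le\delta,\quad X\in\Omega^P.
\]
Then $H=(\CE/r)\,h(X)$ with $\CE/r\in[1/2,3]$. The first two derivatives of $H$ are bounded uniformly in $r$ and $\theta_0$. For derivatives in $X$ alone this follows from Step 1, and for the others from the smoothness of $f$. Keeping only the derivatives in the inputs and in the readout weights gives $DH\,DH^\top\succeq J/4$.

If $X\in G_j$ and $|H|\le\eta/r$, then $|h(X)|\le1/(2j)$, and so $\lambda_{\min}(J)\ge1/(2j)$. By \ref{Psub}, the set of such pairs $(t,X)$ has volume at most $c_j(\eta/r)^P$. Summing over the balls proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{threshold}]
The likelihood lies between constant multiples of $e^{-|g_\theta(X)|^2/\eps^2}$ and $e^{-|g_\theta(X)|^2/(4\eps^2)}$. By Lemma~\ref{shell}(i),
\begin{equation}\label{Zlow}
Z_\beta(\Theta)\ge c(X)\,\pi(\CE\le\eps).
\end{equation}
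Integrating Lemma~\ref{shell}(iii) at $\eta=t\eps$ against $\frac t2e^{-t^2/4}dt$ gives
\begin{equation}\label{Zup}
\E\big[\one_{G_j}Z_\beta(r<\CE\le2r)\big]\le c_j\,(\eps/r)^P\,\pi(\CE\le3r).
\end{equation}

(a) Fix a small $\delta>0$. For $r\le1$, \eqref{pstar} gives $r^{P^*+\delta}/c\le\pi(\CE\le r)\le c\,r^{P^*-\delta}$. Summing \eqref{Zup} over $r=2^i\eps^{1-\eta}$, $i\ge0$, yields
\[
\E\big[\one_{G_j}Z_\beta(\CE>\eps^{1-\eta})\big]\le c_j\,\eps^{P^*+\eta(P-P^*)-\delta}.
\]
If $2\delta<\eta(P-P^*)$, comparison with \eqref{Zlow} shows that $\one_{G_j}\Pi_\beta(\CE>\eps^{1-\eta})\to0$ in probability. Let $j\to\infty$.

(b) On $\CO$, Lemma~\ref{shell}(ii) provides a zero at which $\theta\mapsto g_\theta(X)$ is a submersion. Hence $m(X)=\inf_{\eps\le1}\eps^{-P}Z_\beta(\Theta)$ is almost surely positive on $\CO$. We have $\pi(\CE=0)=0$, so summing \eqref{Zup} over dyadic shells below $r\le1$ gives
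\[
\E\big[\one_{G_j}Z_\beta(\CE\le r)\big]\le c_j\,\eps^Pr^{(P^*-P)/2}.
\]
Therefore, for all $\beta\ge1$,
\[
\E\big[\one_\CO\Pi_\beta(\CE\le r)\big]\le\mathbb P(G_j^c)+\mathbb P\big(\CO,\ m(X)<1/j\big)+j\,c_j\,r^{(P^*-P)/2}.
\]
Let $r\to0$ and then $j\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{formula}}

Let $\eps$ be small and $\Lambda=\log(1/\eps)$. Define the rank of a matrix at scale $\eps^t$ by
\[
\rho_A(t)=\#\{j:\sigma_j(A)>\eps^t\}.
\]
The next lemma says that the cost of a nearly singular Wishart matrix is an average, over scales, of the codimensions of rank conditions.

\begin{lemma}\label{wishart}
Let $B$ be a fixed matrix, and let $W$ have $C$ rows of independent, identically distributed centred Gaussian entries. Set
\[
Y=\int_0^1\big(C-\rho_{WB}(t)\big)\big(\rho_B(t)-\rho_{WB}(t)\big)_+\,dt .
\]
Then $\E_W\big[\eps^{-Y}\one\{\|WB\|\le1/\eps\}\big]\le c\Lambda^C$, with $c$ depending only on the dimensions and the variance.
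\end{lemma}

\begin{proof}
Write $b_j=\sigma_j(B)$ and $i\wedge j=\min(i,j)$. We first show that, for $e_1\ge\dots\ge e_C>0$,
\begin{equation}\label{cell}
\mathbb P\big(\sigma_j(WB)\le e_j\text{ for all }j\le C\big)\le c\prod_{i=1}^C\prod_j\min(1,e_{i\wedge j}/b_j).
\end{equation}
At the cost of a factor $C!$, it suffices to bound the probability that the rows $f_i$ of $WB$, in their given order, satisfy the inequalities of \ref{Ppivot} with $e_j$ in place of $\sigma_j$.

Condition on $f_1,\dots,f_{i-1}$. Choose an orthonormal basis $(u_j)$ such that $f_1,\dots,f_j$ lie in the span of $u_1,\dots,u_j$ for each $j<i$. The inequalities for row $i$ imply $|u_j^\top f_i|\le c\,e_{i\wedge j}$ for all $j$. Thus $f_i^\top E^{-1}f_i\le c$, where $E=\sum_je_{i\wedge j}^2u_ju_j^\top$. The row $f_i$ is Gaussian with covariance $S$ proportional to $B^\top B$. By Markov's inequality and \ref{Pfiedler}, the conditional probability is at most
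\[
c\,\E\,e^{-f_i^\top E^{-1}f_i/2}=c\Big(\frac{\det E}{\det(E+S)}\Big)^{1/2}\le c\prod_j\min(1,e_{i\wedge j}/b_j).
\]
Multiplying over $i$ proves \eqref{cell}.

Now partition the event $\{\|WB\|\le1/\eps\}$ according to the values $e_j$ obtained by rounding $\max(\sigma_j(WB),\eps)$ up to a power of two. There are at most $c\Lambda^C$ cells. For any outcome in a cell,
\[
\min(1,e_{i\wedge j}/b_j)\le2\,\eps^{\,|\{t\in[0,1]\,:\ \sigma_{i\wedge j}(WB)\le\eps^t<b_j\}|}.
\]
At a given $t$, the pairs that satisfy the condition in the exponent are those with $\rho_{WB}(t)<i\le C$ and $\rho_{WB}(t)<j\le\rho_B(t)$. So the exponents add up to $Y$. By \eqref{cell}, each cell contributes at most $c$ to the expectation.
\end{proof}

Let $\Gamma(r_0,\dots,r_L)$ be the expression in braces in \eqref{main}, and let $\Gamma^*$ be its minimum. Since $\CE$ is comparable to $|\bb-\bb_*|$, we work with the latter.

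\textbf{Step 1: an exponential moment.} Let $\mathsf U_\ell$ be a matrix whose rows are an orthonormal basis of $U_\ell$, and let $\mathsf P_\ell=I-\mathsf U_\ell^\top\mathsf U_\ell$. Then
\[
F_\ell\mathsf P_\ell=W_\ell B_\ell,\qquad B_\ell=(I_{M_\ell}\otimes F_{\ell-1})\mathsf P_\ell .
\]
For $\ell\le L$, let $Y_\ell$ be the variable of Lemma~\ref{wishart} for $W_\ell$ and $B_\ell$. Let $Y_{L+1}=M_{L+1}\int_0^1\rho_{F_L}(t)\,dt$. Given $F_L$, the vector $\bb$ is Gaussian with covariance proportional to $I\otimes F_L^\top F_L$. Hence
\[
\pi\big(|\bb-\bb_*|\le\eps\mid F_L\big)\le c\prod_j\min\big(1,\eps/\sigma_j(F_L)\big)^{M_{L+1}}\le c\,\eps^{Y_{L+1}}.
\]
Let $\mathcal A$ be the event that $|\bb-\bb_*|\le\eps$ and $\|W_\ell\|\le\Lambda$ for all $\ell$. The norm bounds fail with probability smaller than any power of $\eps$. Integrating out $W_{L+1},\dots,W_1$ in this order gives
\begin{equation}\label{moment}
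\int_{\mathcal A}\eps^{-(Y_1+\dots+Y_{L+1})}\,d\pi\le\Lambda^c .
\end{equation}

\textbf{Step 2: upper bound on the prior mass.} Work on $\mathcal A$. Stack the blocks of length $N_\ell$ of $\bb$ as the rows of a matrix. By \eqref{rec}, this matrix is $H_\ell F_\ell$ with $\|H_\ell\|\le\Lambda^c$. The same matrix for $\bb_*$ is $H^*_\ell\mathsf U_\ell$, with $H_\ell^*$ injective. Multiplying by a left inverse of $H^*_\ell$ gives a matrix $T_\ell$ with $\|T_\ell\|\le\Lambda^c$ and $T_\ell F_\ell=\mathsf U_\ell+O(\eps)$. Therefore
\begin{equation}\label{stack}
\begin{pmatrix}\mathsf U_\ell\\F_\ell\mathsf P_\ell\end{pmatrix}
=\begin{pmatrix}T_\ell\\I-F_\ell\mathsf U_\ell^\top T_\ell\end{pmatrix}F_\ell+O(\Lambda^c\eps).
\end{equation}
The two blocks on the left have orthogonal row spaces. So for $t>0$, the left side has rank $s_\ell+\rho_{F_\ell\mathsf P_\ell}(t)$ at scale $\eps^t$.

Choose $\delta=c\log\Lambda/\Lambda$ so that $\eps^{-\delta}$ dominates the powers of $\Lambda$ above. Call $t\in(0,1-2\delta)$ regular if none of $F_0,\dots,F_L$ has a singular value in $[\eps^{t+2\delta},\eps^t]$. The remaining $t\in[0,1]$ have measure $O(\delta)$.

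Suppose that $\|A-TF\|\le\eps^{1-\delta}$ and $\|T\|\le\eps^{-\delta}$. For $t<1-2\delta$, the inequality $\sigma_j(A)>\eps^t$ then implies $\sigma_j(F)>\eps^{t+2\delta}$. Apply this to \eqref{rec} and to \eqref{stack}. For regular $t$, writing $r_\ell=\rho_{F_\ell}(t)$, we obtain
\[
r_\ell\le M_\ell r_{\ell-1},\qquad\rho_{F_\ell\mathsf P_\ell}(t)\le r_\ell-s_\ell .
\]
In particular $(r_\ell)$ is admissible. Interlacing of singular values also gives $\rho_{B_\ell}(t)\ge M_\ell r_{\ell-1}-s_\ell$. So the integrand of $Y_\ell$ is at least $(C_\ell+s_\ell-r_\ell)(M_\ell r_{\ell-1}-r_\ell)$, and
\begin{equation}\label{cake}
\sum_{\ell=1}^{L+1}Y_\ell\ \ge\int_{t\ \mathrm{regular}}\Gamma\big(\rho_{F_0}(t),\dots,\rho_{F_L}(t)\big)\,dt\ \ge\ \Gamma^*-O(\delta).
\end{equation}
Together with \eqref{moment}, this gives $\pi(|\bb-\bb_*|\le\eps)\le\Lambda^c\eps^{\Gamma^*}$.

\textbf{Step 3: lower bound on the prior mass.} Fix a minimizing sequence. Let $\mathcal M$ be the set of weights such that $\bb=\bb_*$ and, for each $\ell$, the row space $V_\ell$ of $F_\ell$ has dimension $r_\ell$ and contains $U_\ell$.

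Suppose that the first $\ell-1$ layers satisfy these conditions, and put $R=M_\ell r_{\ell-1}$. The map $W_\ell\mapsto F_\ell$ is a linear surjection onto the matrices with rows in $\RE^{M_\ell}\otimes V_{\ell-1}$. This space has dimension $R$ and contains $U_\ell$. The allowed spaces $V_\ell$ form a non-empty Grassmannian of dimension $(r_\ell-s_\ell)(R-r_\ell)$. The matrices with a given row space $V_\ell$ form a non-empty manifold of dimension $C_\ell r_\ell$. So the allowed $W_\ell$ form a manifold of codimension
\[
C_\ell R-C_\ell r_\ell-(r_\ell-s_\ell)(R-r_\ell)=(C_\ell+s_\ell-r_\ell)(R-r_\ell),
\]
which depends smoothly on the previous layers. The allowed readouts form an affine space of codimension $M_{L+1}r_L$.

Thus $\mathcal M$ is a non-empty manifold of codimension $\Gamma^*$. A tube around a compact piece of it gives $\pi(|\bb-\bb_*|\le\eps)\ge c\,\eps^{\Gamma^*}$. This proves \eqref{main}.

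\textbf{Step 4: other interpolators.} Let $\varrho\le P^*$ be the maximal rank of $D\bb$ on $\mathcal M$. It is attained on a relatively open set. From this set, move by $O(\sqrt\eps)$ in the $P^*-\varrho$ normal directions annihilated by $D\bb$, and by $O(\eps)$ in the other normal directions. This changes $\bb$ by $O(\eps)$, so
\[
\pi(|\bb-\bb_*|\le\eps)\ge c\,\eps^{(P^*+\varrho)/2}.
\]
Step 2 forces $\varrho=P^*$. Hence the image of $\bb$ contains a manifold of dimension $P^*$ through $\bb_*$. If $P<P^*$, the $P$ interpolation conditions are almost surely transversal to it at $\bb_*$. Their solutions then form a manifold of positive dimension, and $\CO$ holds.

\textbf{Step 5: learned ranks.} Let $P>P^*$, and put $\eps'=\eps^{1-\eta'}$ with $\eta'$ much smaller than $\eta/P^*$. By Proposition~\ref{threshold}(a), we may restrict to $|\bb-\bb_*|\le\eps'$. Run Steps 1 and 2 with $\eps'$ in place of $\eps$.

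If the event in the statement fails, monotonicity of $\rho_{F_\ell}$ shows that the rank sequence differs from $(r^*_\ell)$ on an interval of $t$ of length at least $\eta/2$. At regular points of this interval, $\Gamma\ge P^*+1$. By \eqref{moment} and \eqref{cake}, the prior mass of these weights is at most $\Lambda^c(\eps')^{P^*+\eta/2}=o(\eps^{P^*})$. On the other hand, $Z_\beta(\Theta)\ge c(X)\eps^{P^*}$ by \eqref{Zlow} and Step 3. \qed

\subsection{Proof of Corollary~\ref{dyadic}}\label{app:dyadic}

Constants in this subsection are absolute. Write $C=2^k$, and recall that $N=2^{L+1}$.

\textbf{Step 1: the minimum.} The sequence $r_\ell=\min(2^\ell,C)$ has cost $C(L+2-k)=C\log_2(2N/C)$. For the lower bound, let $\chi$ be the piecewise linear function with $\chi(2^j)=j$. It is concave, and $\chi(2x)=\chi(x)+1$. If $2^j\le r_\ell<2^{j+1}\le C$, then
\[
C+1-r_\ell\ge C+2-2^{j+1}=C2^{-j}+(C-2^{j+1})(1-2^{-j})\ge C\chi'(r_\ell),
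\]
where $\chi'$ is the right derivative. The inequality $C+1-r_\ell\ge C\chi'(r_\ell)$ also holds at $r_\ell=C$. Concavity now gives
\[
(C+1-r_\ell)(2r_{\ell-1}-r_\ell)\ge C\big(1+\chi(r_{\ell-1})-\chi(r_\ell)\big).
\]
The tangent to $\chi$ at $C$ gives $2r_L\ge C(\chi(r_L)+2-k)$. These inequalities add up to $\Gamma\ge C(L+2-k)$.

\textbf{Step 2: prior mass.} We show that
\begin{equation}\label{polymass}
\pi(\CE\le\eps)\ge(\eps/N^c)^{P^*}.
\end{equation}
The teacher is a tensor product of unit vectors of $\RE^2$. Rotating the two taps of each mask preserves the prior, so we may assume $\bb_*=e_1$. Moving a factor $\sqrt C$ from the first layer to the last, we may also assume that the hidden weights have variance $1/(2C)$ and the readout has variance $1/2$. Let $\ell_0=\log_2(N/C)$, so that $P^*=C(\ell_0+1)$, and fix $\tau\le1$.

For $\ell\le\ell_0$, write $W_\ell=[A_\ell,A'_\ell]$ and $a_\ell=A_\ell a_{\ell-1}$, with $a_0=1$. Require
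\[
1\le|a_\ell|\le2,\qquad|A'_\ell a_{\ell-1}|\le\tau,\qquad\|W_\ell\|\le c.
\]
The vectors $a_\ell$ and $A'_\ell a_{\ell-1}$ and the rest of $W_\ell$ are conditionally independent. So this event has conditional probability at least $(\tau/c)^C$. On these events, $\|F_{\ell_0}-a_{\ell_0}e_1^\top\|\le c^L\tau$.

Run \eqref{rec} from $\tilde F_{\ell_0}=a_{\ell_0}e_1^\top$. For $\ell\le L$, the matrix $\tilde F_\ell$ has at most $C/2$ non-zero columns. We keep its first column at distance at least one from the span of the others, as follows. Let $e$ be the unit vector along the component of the first column of $I_2\otimes\tilde F_{\ell-1}$ orthogonal to the other columns. Reveal $W_\ell$ on $e^\perp$, where its norm is at most $c$ with probability at least $1/2$. Choose a unit vector $u$ orthogonal to the images of the other columns. The event $|W_\ell e-2u|\le1$ has probability at least $c^{-C}$, and on it the distance does not decrease.

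Consequently there is a vector $w_0$ in the column space of $I_2\otimes\tilde F_L$ with $|w_0|\le1$ and $w_0^\top(I_2\otimes\tilde F_L)=e_1^\top$. This space has dimension at most $C$. With probability at least $(\tau/(c\sqrt C))^C$, the readout has norm at most $c\sqrt C$ and its projection on this space is within $\tau$ of $w_0$. Then $|\bb-e_1|\le c^L\sqrt C\,\tau$. Since $c^L$ is a power of $N$, taking $\tau=\eps/N^c$ and multiplying the probabilities proves \eqref{polymass}.

\textbf{Step 3: the posterior.} For Gaussian inputs, the expected likelihood of $\theta$ is at most $(\eps/\CE(\theta))^P$. So $Z_\beta(\CE>r)\le(e\eps/r)^P$ with probability at least $1-e^{-P}$.

Let $T$ be the average of $|g_\theta(X)|^2/\eps^2$ under $\pi(\cdot\mid\CE\le\eps)$. Jensen's inequality gives $\E e^{T/4}\le2^{P/2}$, so $T\le6P$ with probability at least $1-e^{-P}$. On this event, Jensen's inequality also gives $Z_\beta(\Theta)\ge e^{-7P}\pi(\CE\le\eps)$. Take $r=e^9\eps\,\pi(\CE\le\eps)^{-1/P}$ and use \eqref{polymass}. \qed

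\subsection{Proof of Proposition~\ref{nonlinear}}

Let $\Psi_w$ be the operator from $\RE^C$ to the square-integrable functions on the cube of patches, with columns $\psi_a(w;\cdot)$. Let $\Psi_*$ have columns $\psi^*_1,\dots,\psi_s^*$, with span $U$, and let $V=(v_{ai})$. The $i$-th column of $\Psi_wV-\Psi_*V^*$ is $g_\theta$ with all patches but the $i$-th set to zero. These restrictions determine $g_\theta$, and they also determine each $h$ in the compact set $\CH$. Hence $\CE$ is comparable to the Hilbert--Schmidt norm of $\Psi_wV-\Psi_*V^*$.

(a) Take $w$ within $r$ of the teacher's value, and the $sn$ active readout weights within $r$ of theirs. The other features are $O(r)$, so their readout weights may vary in a fixed open set while $\CE\le cr$. This gives $P^*\le sn+p$.

Conversely, call $w$ feasible if $\CE(w,v)\le r$ for some $v$ with $(w,v)\in\Theta$. Multiplying by a right inverse of $V^*$ gives $\Psi_*=\Psi_wT+O(r)$ with $T$ bounded. Put $t(w)=\max_a\dist(\psi_a(w;\cdot),U)$. A maximizing channel, together with $\psi^*_1,\dots,\psi^*_s$, forms a system whose least singular value is at least $t(w)/c$. So for small $r$,
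\[
\sigma_s(\Psi_w)\ge1/c,\qquad\sigma_{s+1}(\Psi_w)\ge t(w)/c-cr .
\]
Integrating separately over the $n$ bounded columns of $V$, we get
\begin{equation}\label{readout}
\mathrm{vol}\{v:(w,v)\in\Theta,\ \CE(w,v)\le r\}\le c\,r^{sn}\min\big(1,r/t(w)\big)^n .
\end{equation}
This gives $P^*\ge sn$.

(b) Let $w_1,w_2,\dots$ be finitely many non-zero vectors, distinct up to sign. We claim that
\[
\sum_j\big[a_j\,\phi(w_j^\top z)+(b_j^\top z)\,\phi'(w_j^\top z)\big]
\]
is a polynomial only if all $a_j$ and $b_j$ vanish. Restrict to a generic line $z=te$, so that the numbers $|w_j^\top e|$ are distinct and non-zero. Take $j$ with the largest of them. At $t=\mathrm i\pi/(2w_j^\top e)$ only the $j$-th bracket can be singular, and $\phi$ and $\phi'$ have poles of orders $\kappa$ and $\kappa+1$. So $a_j=b_j^\top e=0$, and the claim follows by induction.

Let $w^*_1,\dots,w^*_s$ be the teacher's filters. By the claim, $\phi(u^\top z)$ lies in $U$ only for $u\in\{0,\pm w^*_1,\dots,\pm w^*_s\}$. At $\pm w^*_j$, its derivative in any non-zero direction lies outside $U$. At $0$, its leading term $(u^\top z)^\kappa$ lies outside $U$. Hence, on bounded sets,
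\[
\dist\big(\phi(u^\top\cdot),U\big)\ge\frac1c\,\min\Big\{|u|^\kappa,\ \min_{j,\pm}|u\pm w^*_j|\Big\}.
\]
Suppose that $w$ is feasible and $t(w)\le\tau$, with $\tau$ small. Then each filter is either within $c\tau$ of some $\pm w^*_j$, or within $c\tau^{1/\kappa}$ of zero. Since $\sigma_s(\Psi_w)\ge1/c$, at least $s$ filters are of the first kind. So these $w$ have volume at most $c\tau^d$, where
\[
d=sM+(C-s)M/\kappa\le CM<n .
\]
Summing \eqref{readout} over dyadic values $\tau\ge r$ gives $\pi(\CE\le r)\le c\,r^{sn+d}$. For the matching lower bound, repeat the construction in (a) with the $C-s$ superfluous filters within $r^{1/\kappa}$ of zero. Hence $P^*=sn+d$.

Finally, let $P<P^*$, so that $P<(s+1)n$. Starting from the teacher, set the superfluous readout weights to zero, and give channel $s+1$ a small generic filter. The $(s+1)n$ functions $\psi_a(w;\bx_{[i]})$ with $a\le s+1$ are then linearly independent. Some non-zero combination of them vanishes on the $P$ inputs. Adding a small multiple of it to the readout gives an interpolator in $\Theta$ that differs from the teacher. \qed

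\end{document}
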